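# The cost of feasibility and of line minimization for nonlinear approximants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex programs with arbitrarily many constraints and a known Slater point. The data are accessible through convex approximants with error at most κ|ξ−x|^q, where q ≥ 2. After normalization, we ask how many evaluations a deterministic method needs for accuracy ε, in the worst case over all dimensions, if it may never evaluate at an infeasible point. The answer is

(κ/ε)^{2/(3q−2)} + κ^{1/q} ε^{−β},  β = max{0, 1/q − 1/3},

up to logarithmic factors and an arbitrarily small power of ε in the second term. Without the feasibility requirement only the first term remains. For deterministic methods that move by exact minimization along segments, the optimal number of steps is of order (κ/ε)^{1/(q−1)}.

## Introduction

In [1] the method of feasible directions is developed for infinitely many constraints. The data are replaced by nonlinear approximants, which are defined only at admissible base points. For convex problems with quadratic approximation error, theorem 3 of [1] gives the rate O(1/k), continuing work such as [2]. We ask what the best possible rate is with such information, and what is lost by staying admissible and by minimizing along segments.

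The answers are as follows, under the assumptions (A1), (A2) below.

| Deterministic methods | Worst-case number of evaluations | Sharp up to |
|---|---|---|
| unrestricted | (κ/ε)^{2/(3q−2)} | logarithms |
| feasible | (κ/ε)^{2/(3q−2)} + κ^{1/q}ε^{−β} | logarithms, and ε^{−η} in the second term for any η > 0 |
| exact line minimization | (κ/ε)^{1/(q−1)} | constants |

The parameter κ is large when the Slater margin is small. Thus feasibility is free, up to logarithms, for q = 2, and costs a power of κ for every q > 2. For second-order Taylor models (q = 3) the three entries are (κ/ε)^{2/7}, (κ/ε)^{2/7} + κ^{1/3} and (κ/ε)^{1/2}.

Only evaluations are counted. As in [1], convex subproblems formed from known approximants are regarded as solvable. The lower bounds use dimensions that grow with κ/ε.

Feasible methods based on inner approximation have the rate k^{−(q−1)} for Taylor models [3], [4]. Accelerated first- and second-order methods for composite problems, without the feasibility requirement, are given in [5]. Without nonlinear constraints the exponent 2/(3q−2) is known to be optimal for Taylor models [6], [7], [8]. Methods that never evaluate outside the admissible set are studied under the name of safe optimization [13], and feasible first-order acceleration with exact gauge evaluations appears in [14]. To our knowledge the second term in the table, and the lower bound in the last row, are new.

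## Problem statement and classes of methods

We study the problem

(P)  min {F(x) | x∈C, f_t(x) ≤ 0 ∀t∈T}.

Write S for its admissible set, F̂ for its optimal value, and g = max_t f_t. Norms are Euclidean, B(x,r) is a closed ball, and a₊ = max{a,0}. Throughout, q ≥ 2 is a fixed real number, κ ≥ 1 and 0 < ε ≤ 1/32. We assume:

**(A1)** C is a closed convex subset of the unit ball of Rⁿ, with 0∈C, and T is a compact metric space. F(x) and f_t(x) are convex in x and continuous on C and T×C respectively. Moreover g(0) ≤ −1 and F(0) − F̂ ≤ 1.

**(A2)** For x∈S the approximants Φ(x,ξ) and φ_t(x,ξ) are convex in ξ and continuous in (t,ξ). For all ξ∈C and t∈T,

|Φ(x,ξ) − F(ξ)| ≤ κ|ξ−x|^q,  |φ_t(x,ξ) − f_t(ξ)| ≤ κ|ξ−x|^q.

Then φ = max_t φ_t approximates g in the same sense.

The numerical conditions in (A1) only fix the units. Suppose that the Slater point has margin σ and objective gap at most Δ, that C lies within distance R of it, and that the error constants are M₀ for F and M for the f_t. Then κ = max{1, M₀R^q/Δ, MR^q/σ}, and ε is the accuracy relative to Δ.

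**Example.** Let p = ⌈q⌉ − 1. Call a function on Rⁿ *K-smooth* if its p-th derivative is Hölder continuous with exponent q−p and constant K. Its Taylor polynomial P(x,·) of degree p has error at most K|ξ−x|^q. If p ≥ 2, the Hessian of P(x,·) has error at most K|ξ−x|^{q−2}. The Hessian of |h|^q is at least q|h|^{q−2}I. Hence, as in [12], for a convex (κ/2)-smooth function

(1)  P(x,ξ) + (κ/2)|ξ−x|^q

is an approximant satisfying (A2).

A *method* knows C, q, κ and ε. It evaluates the approximants, as functions of ξ, at points x⁰ = 0, x¹, …, x^N. Each point is determined by the preceding answers. The method *succeeds* if some x^k∈S has F(x^k) ≤ F̂ + ε. We distinguish three classes.

- An *unrestricted method* may choose any points of C. For it, (A2) is assumed for all x∈C.
- A *feasible method* chooses only points of S, on every problem satisfying (A1), (A2). It has no separate test for admissibility.
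- A *line-minimization method* chooses ξ^k∈C from all previous iterates and answers. As in rule (4) of [1], it then receives, free of charge, a point

(2)  x^{k+1} ∈ argmin {F(x) | x∈[x^k,ξ^k]∩S}.

We abbreviate

N₀ = (κ/ε)^{2/(3q−2)},  β = max{0, 1/q − 1/3}.

Constants c > 0, and those hidden in O(·), depend only on q unless stated otherwise.

## Iterative scheme and feasibility

We first reduce P to a projection. Introduce a variable τ∈[−2,0] and minimize τ subject to

max{g(x), F(x) − F(0) − 1 − τ} ≤ 0.

Admissible points of this problem have x∈S, and its approximants are obtained from those of P. Shrinking the space by the factor 3 changes κ and ε only by constant factors. For the upper bounds we may therefore assume that the problem is to maximize e·x on S, with a known unit vector e.

Let S_ε = {x∈C | g(x) ≤ −ε}, and let Π be the projection onto S_ε. If x̂ is optimal, then (1−ε)x̂∈S_ε. The point Π(e/ε) minimizes −e·z + ε|z|²/2 on S_ε. Consequently

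(3)  e·Π(e/ε) ≥ e·x̂ − 3ε/2.

A *task of size (ρ,d) and accuracy ζ* consists of points b∈Rⁿ and x̄∈S_ε with

|b − x̄| ≤ ρ,  |Π(b) − x̄| ≤ d.

A solution is a point of S_ε within ζ of Π(b). We may always replace d by min{d,ρ,2}. We may also assume ζ < d, since otherwise x̄ is a solution.

Both of our ways of solving tasks use the following *halving procedure*. It is a variant of acceleration with a ball oracle [6], [9], [11], organized in serious and null steps as in bundle methods.

Let H be convex on a closed convex set X, with minimizer x*. Suppose we know x∈X, a point v₀, and numbers Γ, a > 0 with

H(x) − H(x*) ≤ Γ,  |v₀ − x*| ≤ a.

Choose θ∈(0,1], start with v = v₀, and put

(4)  r = θ^{3/2}a/8,  L = θΓ/(4r²),  ζ₀ = r²/(24θa).

In each round let

y = x + θ(v−x),  W = {w∈X | H(w) ≤ H(x) − θΓ/2, |w−y| ≤ 2θa}.

Compute a point z∈X for which there exist a convex set Y with W⊂Y⊂X, points y′ and z*, and a number L′ > 0, such that:

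(i) |y′−w| ≤ |y−w| + ζ₀ for all w∈W;

(ii) z* minimizes H + (L′/2)|·−y′|² on Y, and either L′ ≤ L or |z*−y′| ≥ r;

(iii) |z−z*| ≤ ζ₀ and H(z) ≤ H(z*) + θΓ/8.

If H(z) ≤ H(x) − θΓ/4, replace x by z (a serious step). Otherwise replace v by the projection of x + (z−x)/θ onto B(v₀,a) (a null step).

**Lemma 1:** After ⌈130/θ⌉ rounds, H(x) − H(x*) ≤ Γ/2.

*Proof:* The value H(x) never increases. Suppose that the gap still exceeds Γ/2 at the end. Then there were fewer than 2/θ serious steps, and in every round w = x + θ(x*−x) belonged to W.

In a null step, (iii) gives H(z*) > H(x) − 3θΓ/8 ≥ H(w) + θΓ/8. By (ii) and strong convexity,

|w−z*|² ≤ |w−y′|² − |z*−y′|² − θΓ/(4L′) ≤ |w−y′|² − r².

Since |w−y| ≤ 2θa and ζ₀ ≤ θa, conditions (i) and (iii) yield

|w−z|² ≤ |w−y|² − r² + 12θaζ₀ = |w−y|² − r²/2.

Divide by θ², and recall that x*∈B(v₀,a). It follows that the step decreases |v−x*|² by at least r²/(2θ²) = θa²/128. So there were at most 128/θ null steps, and fewer than 130/θ rounds in all. This is a contradiction. q.e.d.

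The next lemma solves a task directly, at admissible points only.

**Lemma 2:** Let Ω = κρd^{q−2}. A task of size (ρ,d) and accuracy ζ can be solved with

O( log²(2 + Ω + ρ/ζ) · [1 + Ω^{2/(3q−2)} + min{Ω^{1/q}, d(κ/ε)^{1/q}}] )

evaluations, all at points of S. If evaluations anywhere in C are allowed, the minimum may be omitted.

*Proof:*

—— *Penalty functions.* Put D = C∩B(x̄,d) and ω(z) = |z−b|²/(8ρ). On D we have |∇ω| ≤ 1/2, so ω varies by at most d. The point x̃ = (1−d/2)x̄ lies in D and has g(x̃) ≤ −ε − d/4. Therefore the convex nonincreasing function

V(τ) = min {ω(z) | z∈D, g(z) ≤ τ}

has Lipschitz constant 8 for τ ≥ −ε − d/8. Also V(−ε) = ω(Π(b)).

For 0 < s ≤ d/8 let H_s = ω + 40(g+ε+s)₊. On D,

(5)  H_s(z) ≥ V(−ε−s) + 32(g(z)+ε+s)₊,

and min_D H_s = V(−ε−s). In particular, every point of D whose H_s-gap is at most 32(s+ε) lies in S.

—— *Stages.* Stage s begins with a point whose H_s-gap is at most Γ = 16s. The first stage has s = d/8 and begins at x̃. Each stage halves the gap and then passes to s′ = 2s/3. Since H_{s′} ≤ H_s, and the minimum drops by at most 8s/3, the new gap is at most 8s + 8s/3 = 16s′.

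By (5), the point x at the beginning of a stage lies in S_ε. It also satisfies ω(x) ≤ V(−ε) + 24s, whence |x−Π(b)|² ≤ 192ρs. Thus O(log(2ρ/ζ)) stages suffice.

To halve the gap we apply lemma 1 to H = H_s. We take the starting point of the stage as v₀, and

a = min{2d, (128ρs)^{1/2}},  X = D∩B(v₀,a).

By strong convexity X contains the minimizer of H on D. Let θ be the largest number in (0,1] with

(6)  40κ(4θa)^q ≤ 8(s+ε),

(7)  40κ(2r)^q ≤ θs.

We have κa^q/s = O(Ω) and a ≤ 2d. Hence 1/θ is bounded by a constant times the square bracket in the lemma.

—— *One round.* An evaluation at x∈S gives the convex function

H^x = ω + 40(φ(x,·)+ε+s)₊,

which differs from H by at most 40κ|·−x|^q. Put

Y = {z∈X | |z−x| ≤ 4θa, H^x(z) ≤ H(x) + 8(s+ε)}.

This is a known compact convex set containing x. Since |y−x| ≤ 2θa, condition (6) gives W⊂Y. Also by (6), the gap on Y is at most 16s + 16(s+ε). So Y⊂S by (5).

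Let y′ be the projection of y onto Y. Then (i) holds. Let z* minimize G = H + (L/2)|·−y′|² on Y∩B(y′,r). The constraint |z−y′|² ≤ r² has the Slater point y′, and its Lagrange multiplier gives (ii).

To approximate z*, start at z₀ = y′ and let z_{i+1} minimize

H^{z_i} + 40κ|·−z_i|^q + (L/2)|·−y′|²  on Y∩B(y′,r).

All these points lie in S. Condition (7) is equivalent to 80κ(2r)^{q−2} ≤ L/8. Therefore

(L/2)|z_{i+1}−z*|² ≤ G(z_{i+1}) − G(z*) ≤ 80κ|z_i−z*|^q ≤ (L/8)|z_i−z*|².

Hence |z_i−z*| ≤ 2^{−i}r. For i ≥ 1 we also get

H(z_{i+1}) − H(z*) ≤ Lr²(4^{−i}/8 + 2^{−i−1}) ≤ Lr²/2 = θΓ/8.

Since r/ζ₀ = 192/√θ, condition (iii) is reached after O(log(2/θ)) = O(log(2+Ω)) evaluations. One more evaluation gives H(z) and H^z. Multiplying the numbers of stages, rounds and evaluations per round proves the bound.

If inadmissible points are allowed, take Y = X and drop (6). q.e.d.

For ρ = d, lemma 2 gives a cost of about 1 + κ^{1/q}d^{1−1/q}. This is concave in d, so one long move is cheaper than many short moves of the same total length. We exploit this by arranging the evaluations in nested clusters.

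**Lemma 3:** Let θ∈(0,1]. A task of size (ρ,d) and accuracy ζ can be solved, without other evaluations, by solving O(θ^{−1}log²(2ρ/ζ)) tasks of accuracy ζ′ = θ²ζ²/(2000ρ). Each of them is either a *move*, of size (3d,3d), or a *subtask*, of size (θ²ρ, θ^{3/2}d).

*Proof:* Apply lemma 1 repeatedly to H = |·−b|²/2 on X = Y = S_ε. Start at x = x̄ with Γ = ρ²/2, and halve Γ until 2Γ ≤ ζ². Since |x−Π(b)|² ≤ 2Γ, the final point solves the task.

In each halving take a = min{d, (2Γ)^{1/2}}. Take v₀ = x̄ while a = d, and afterwards let v₀ be the starting point of the halving. Then a ≥ ζ, and (4) gives

ζ′ ≤ ζ₀,  2ζ′ ≤ r,  6ρζ′ ≤ θΓ/8,  L ≥ 8/θ².

We always have |x−b| ≤ ρ. We shall also maintain |x−v₀| ≤ 2a.

—— Consider one round. Since |Π(y)−x| ≤ |y−x| ≤ 3θa, a move produces y′∈S_ε with |y′−Π(y)| ≤ ζ′. Then (i) holds, and |b−y′| ≤ 5ρ.

—— For 0 < τ ≤ θ²/8 put z_τ = Π(y′ + τ(b−y′)). This point minimizes H + (L′/2)|·−y′|² on S_ε, with L′ = (1−τ)/τ. We use the known inequality [15]

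(8)  |z_{2τ} − y′| ≤ 2|z_τ − y′|.

To verify it, put u = z_τ − y′, u′ = z_{2τ} − y′ and h = τ(b−y′). The projection inequalities are (h−u)·(u′−u) ≤ 0 and (2h−u′)·(u−u′) ≤ 0. Twice the first plus the second gives |u′|² + 2|u|² ≤ 3|u||u′|, which implies (8).

Start with the largest τ of the form 2^{−i}θ²/8, i ≥ 0, for which 5ρτ ≤ r. Compute z∈S_ε within ζ′ of z_τ. Stop if τ = θ²/8 or |z−y′| ≥ r + ζ′. Otherwise double τ and repeat.

For the first τ we have |z_τ−y′| ≤ r. For each later one, (8) gives |z_τ−y′| ≤ 2(r+2ζ′) ≤ 4r. Since 4r ≤ θ^{3/2}d and τ|b−y′| ≤ θ²ρ, every computation is a subtask with known point y′. There are O(log(2ρ/ζ)) of them.

—— At termination, (ii) holds with z* = z_τ. Condition (iii) follows from H(z) − H(z*) ≤ |z−b|ζ′ ≤ 6ρζ′.

Finally, |z−Π(y)| ≤ 5r ≤ θa. Since v₀∈S_ε,

|z−v₀| ≤ θa + |y−v₀| ≤ θa + 2(1−θ)a + θa = 2a.

So the bound on |x−v₀| is maintained. There are O(log(2ρ/ζ)) halvings of O(1/θ) rounds each. q.e.d.

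## Rate of convergence

We apply lemma 3 a bounded number of times and finish with lemma 2.

**Theorem 1:** Assume (A1), (A2).

a) For every η > 0 there is a constant K = K(q,η) and a feasible method that succeeds with at most

K (log(κ/ε))^K · [ N₀ + κ^{1/q} ε^{−β−η} ]

evaluations.

b) There is an unrestricted method that succeeds with O(N₀ log²(κ/ε)) evaluations.

Neither bound depends on n or T.

*Proof:* By (3) it suffices, after changing ε by a constant factor, to solve the task b = e/ε, x̄ = 0. It has size (1/ε, 1), and we take accuracy ε/2. Statement b) is the last assertion of lemma 2, with Ω = κ/ε.

For a) put

m = min{ε^{−2/3}, N₀},  J = ⌈1/η⌉,  θ = m^{−1/J}.

Then θ^{−1} ≤ ε^{−η}. Apply lemma 3 to the initial task, then to its subtasks, and so on, down to level J. Solve all moves, and the subtasks of level J, by lemma 2. All evaluations are then made in S.

Every accuracy that occurs is at least a fixed power of ε, with exponent depending on J. So all logarithms are O(log(κ/ε)). We write O* for bounds up to powers of this logarithm, with constants depending on q and J. Level j contains O*(θ^{−j}) tasks of size (θ^{2j}/ε, θ^{3j/2}).

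—— The tasks of level j < J generate O*(θ^{−j−1}) moves. Since 2/(3q−2) ≤ 1/q, each move costs O*(1 + κ^{1/q}θ^{3j(q−1)/(2q)}). Their total cost is

O*( m + θ^{−1} κ^{1/q} (θ^{−j})^{(3−q)/(2q)} ).

As 1 ≤ θ^{−j} ≤ ε^{−2/3}, this is O*(N₀ + κ^{1/q}ε^{−β−η}).

—— Level J contains O*(m) tasks, with d = m^{−3/2} and Ω = (N₀/m)^{(3q−2)/2}. Their total cost is

O*( N₀ + m·min{Ω^{1/q}, m^{−3/2}(κ/ε)^{1/q}} ).

If m = N₀, then Ω = 1 and this is O*(N₀). If m = ε^{−2/3}, the second summand is at most κ^{1/q}ε^{1/3−1/q} ≤ κ^{1/q}ε^{−β}. q.e.d.

We have β < 2/(3q−2). For fixed κ and small η, the feasible method therefore reaches the error k^{−(3q−2)/2}, up to logarithms, with a budget of k evaluations. This improves the rates k^{−(q−1)} of [1], [3], [4] for general convex problems. The objective values at its evaluation points need not be monotone.

## Lower bounds

In this section C is the unit ball, F = −e₀·x with |e₀| = 1, and Φ(x,·) = F. There is a single convex constraint g, approximated by (1). The first observation limits the speed of a feasible method.

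The function τ₊^q is c_q-smooth, where c_q = q(q−1)⋯(q−p+1).

**Lemma 4:** Let g be convex and (κ/4)-smooth, with g(0) ≤ −1. The points of any feasible method satisfy

dist(x^{k+1}, conv{x⁰,…,x^k}) ≤ (4c_q|g(x^{k+1})|/κ)^{1/q}.

*Proof:* Let δ > 0 be the distance, π the nearest point of the convex hull, and e = (x^{k+1}−π)/δ. The function

g̃(ξ) = g(ξ) + (κ/(4c_q)) (e·(ξ−π))₊^q

is convex and (κ/2)-smooth. It has the same Taylor polynomials as g at x⁰,…,x^k. So it defines a problem satisfying (A1), (A2) on which the method also chooses x^{k+1}. Feasibility requires g̃(x^{k+1}) ≤ 0, which is the assertion. q.e.d.

We combine this with a chain of hidden directions. Chains of q-th powers are used in [8], and chains with thresholds in [10]. Here the threshold grows with the distance from the optimal level. The method must therefore uncover each link in the region where lemma 4 makes it slow.

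**Theorem 2:** Suppose that a deterministic method succeeds within N evaluations on all problems satisfying (A1), (A2), in all dimensions.

a) If it is unrestricted, then N ≥ cN₀.

b) If it is feasible, then N ≥ c(N₀ + κ^{1/q}ε^{−β}).

Both bounds hold already for a linear objective and one (κ/2)-smooth constraint with the Taylor approximants (1).

*Proof:* Clearly N ≥ 1.

—— *The problems.* Let m be a positive multiple of 4, d = m^{−3/2}, and A∈{0,1} with Aε ≤ d. The value A = 1 is used only for feasible methods. For orthonormal e₀,…,e_m in R^{N+m+1} write u_i = e_i·x and s = 1/2 − u₀. Put

ℓ₁ = 2md·u₀ − u₁ − d − As,

ℓ_i = u_{i−1} − u_i − d − As  (2 ≤ i ≤ m),

g = −2s + γ Σ_i (ℓ_i)₊^q,  γ = κ/(4^{q+1}c_q m^A).

The gradients a_i of the ℓ_i have norm at most 4. If A = 0, then moreover Σ(a_i·h)² ≤ 16|h|². In both cases Σ|a_i·h|^q ≤ 4^q m^A|h|^q. By Hölder's inequality g is (κ/4)-smooth. Also g(0) = −1.

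Admissible points have s ≥ 0 and |g| ≤ 2s. The point with u₀ = 1/2 and u_i = (m−i)d is admissible. Hence F − F̂ = s.

Let j = m/4, and consider an admissible point with s ≤ ε and u_j = 0. Then

ℓ₁ + … + ℓ_j ≥ (3/4)md − 2jd = jd.

Jensen's inequality gives γjd^q ≤ 2ε. Consequently, if

(9)  γmd^q > 8ε,

the method can succeed only at a point with u_j ≠ 0.

—— *Choice of the directions.* Fix e₀ in advance. Suppose e₀,…,e_{i−1} have been fixed. Let k_i be the first index at which ℓ_i, computed with u_i = 0, is positive. At that moment choose e_i orthogonal to the earlier directions and to x⁰,…,x^{k_i}. Directions still undetermined at the end are chosen orthogonal to all points.

At every evaluation, the terms with undetermined e_i have ℓ_i ≤ 0, so their Taylor polynomials vanish. For A = 1 this uses s ≥ 0. That holds by induction: the earlier answers belong to a problem of the above form, and the method is feasible. Thus all answers agree with the final g.

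We have 1 ≤ k₁ < k₂ < …, and under (9) success requires N > k_j.

—— *The first term.* Take A = 0. Then (9) holds whenever m ≤ cN₀, and N > j = m/4. Together with N ≥ 1 this proves N ≥ cN₀ for both classes of methods.

—— *The second term.* We show for feasible methods that

(10)  N ≥ cκ^{1/q}ε^{1/3−1/q}.

Put c′ = 8·4^{q+1}c_q. If κ ≤ c′ε^{1−q}, then

κ^{1/q}ε^{1/3−1/q} = N₀ ε^{1/3} (κ/ε)^{(q−2)/(q(3q−2))} = O(N₀),

because (q−2)/(3q−2) ≤ 1/3. In this case (10) follows from the first term.

Now let κ > c′ε^{1−q}. Take A = 1, and let m be the largest multiple of 4 not exceeding ε^{−2/3}. Then m ≥ 8, d ≥ ε, and (9) holds. Define

R(s) = (8c_q(s+ε)/κ)^{1/q},  Λ = ε/R(0).

The function R is increasing and concave for s ≥ 0, and ΛR(s) ≤ s+ε. By lemma 4, each new point x lies within R(s(x)) of the convex hull of its predecessors.

Fix 1 ≤ i < j. We claim that for integers 0 ≤ l ≤ Λ/2 all points up to index k_i + l lie in the convex set

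E_l = {x | s ≥ 0, u_i ≤ 2lR(s)}.

This holds for l = 0 by the choice of e_i. If it holds for l, the next point satisfies, with R = R(s),

u_i ≤ 2l·R(s+R) + R ≤ 2lR(1 + 1/Λ) + R ≤ 2(l+1)R.

This proves the claim.

On E_l we have u_i ≤ s+ε ≤ s+d, so none of these points triggers the choice of e_{i+1}. Hence k_{i+1} − k_i > Λ/2, and

N > (m/4 − 1)Λ/2 ≥ cε^{−2/3}κ^{1/q}ε^{1−1/q}.

This is (10).

—— For q ≤ 3, (10) is the required second term. For q > 3, note that the method also attains the accuracy 1/32, and apply (10) with that accuracy. q.e.d.

Theorems 1 and 2 determine the exponents of κ and ε. They leave open whether the logarithms and the factor ε^{−η} can be removed. At fixed accuracy, feasible methods need at least cκ^{1/q} evaluations, while unrestricted methods need only κ^{2/(3q−2)}, up to logarithms. The two exponents agree exactly when q = 2.

## Methods with line minimization

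For smooth unconstrained objectives, exact line searches are compatible with the rate k^{−2} [16]. With nonlinear approximants of a nonsmooth objective this is no longer true, however the directions are chosen.

**Theorem 3:** Under (A1), (A2) there is a line-minimization method that succeeds in O((κ/ε)^{1/(q−1)}) steps. In the worst case over all dimensions, every deterministic line-minimization method needs at least c(κ/ε)^{1/(q−1)} steps, even if S is the unit ball.

*Proof:*

—— *Upper bound.* We use the inner approximation of [3], [4]. Let ξ^k solve

min {Φ(x^k,ξ) + κ|ξ−x^k|^q | ξ∈C, φ(x^k,ξ) + κ|ξ−x^k|^q ≤ 0}.

Then ξ^k∈S, and F(x^{k+1}) is at most the value of this problem.

Let δ = F(x^k) − F̂ ≤ 1, let x̂ solve P, and put w = (1−δ/2)x̂. Then g(w) ≤ −δ/2 and F(w) ≤ F(x^k) − δ/2. Consider

ξ = x^k + τ(w−x^k),  τ^{q−1} = δ/(2^{q+3}κ).

Since 2κ|ξ−x^k|^q ≤ τδ/4, this point is admissible for the subproblem, with value at most F(x^k) − τδ/4. Thus the gap is halved in O((κ/δ)^{1/(q−1)}) steps. Summing a geometric series gives the bound.

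—— *The problems for the lower bound.* Fix χ∈C^∞(R) with χ = 0 on (−∞,0], such that χ″ is nonnegative, is supported in [0,1], and has integral 1. It is K-smooth for some K = K(q). Define w > 0 by

(4K+1)εw^{1−q} = κ/2.

We shall show that more than 10^{−4}/w steps are needed. We may assume w ≤ 1.

For j = 1,…,m, where m = ⌈1/w⌉, define the *wall*

ψ_j(τ) = εw·χ(τ/w − j).

Its second derivative is supported in I_j = [jw,(j+1)w] and has integral ε.

Let C be the unit ball with coordinates u₀,…,u_n, where n ≥ m + 8m/w², and let g = φ ≡ −1. Assign the walls to distinct coordinates i ≥ 1. Write Ψ_i for the wall assigned to i, and Ψ_i = 0 if there is none. Put

F(x) = −8εu₀ + ε|x|² + Σ_{i=1}^n (Ψ_i(u₀) − ε√m·u_i)₊.

This function is strictly convex, F(0) = 0, and F ≥ −8εu₀. So (A1) holds. Take u₀ = 1/2, u_i = 1/(2√m) on the assigned coordinates, and u_i = 0 on the others. This shows F̂ ≤ −7ε/2.

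Form Φ(x,·) by replacing each Ψ_i by its Taylor polynomial at u₀(x), and adding (κ/2)|ξ−x|^q. At most one of these polynomials is not affine. By the example and the identity a₊ + b = max{a+b, b}, the function Φ(x,·) is convex.

To bound the error, let h = |u₀(ξ) − u₀(x)|. At most four intervals I_j contain one of these two coordinates. Each of their walls contributes a Taylor error of at most Kεw^{1−q}h^q. At most h/w intervals lie strictly between the coordinates, and there are none unless h ≥ w. Each of these contributes at most εh. The other walls contribute nothing. The sum is at most (κ/2)h^q, so (A2) holds.

—— *Assignment of the walls.* Let Z_k = max_{l≤k} u₀(x^l). After step k, the walls with jw ≤ Z_k have permanent coordinates.

When the method names ξ^k, assign all other walls provisionally to unused coordinates with

|u_i| ≤ w/(2√m)  at both x^k and ξ^k.

There are enough of them by the choice of n. Determine x^{k+1} by (2), and make the assignment permanent for all j with jw ≤ Z_{k+1}.

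The remaining walls vanish near all iterates so far. Reassigning them changes neither the approximants given nor F near these iterates. By strict convexity it does not change the results of the line minimizations either. The run is therefore consistent with the final F.

—— *The cost of a long step.* Suppose that h = Z_{k+1} − Z_k ≥ 16w. Let x′∈[x^k,x^{k+1}] have u₀(x′) = Z_k, and let x″ be the midpoint of x′ and x^{k+1}. By (2) and convexity, F is nonincreasing along this segment. Hence

F(x^k) − F(x^{k+1}) ≥ F(x′) − 2F(x″) + F(x^{k+1}).

Every convex summand of F contributes a nonnegative amount to the right side.

At least h/(4w) intervals I_j lie in the middle half of [Z_k,Z_{k+1}]. For each of them, ψ_j has second difference at least εh/4. Its coordinate was assigned in this step, so on the segment its summand in F differs from ψ_j(u₀) by at most εw/2. The summand therefore contributes at least εh/4 − 2εw ≥ εh/8. Thus

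F(x^k) − F(x^{k+1}) ≥ εh²/(32w).

The total decrease is at most 8ε, so the long steps satisfy Σh² ≤ 256w. By the Cauchy–Schwarz inequality,

Z_N ≤ 16wN + 16(wN)^{1/2}.

If wN ≤ 10^{−4}, then Z_N < 1/4. In that case F(x^k) > −2ε > F̂ + ε for all k ≤ N. q.e.d.

For q = 2 the added term in Φ can be omitted. Then Φ is a convex minorant of F with quadratic error, as covered by the first part of theorem 3 in [1]. As a bound independent of the dimension, the rate O(1/k) proved there thus cannot be improved by any deterministic choice of directions, as long as step rule (2) is kept.
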